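\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\HICM}{\operatorname{HICM}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theor}{Theorem}[section]
\newtheorem{prop}[theor]{Proposition}
\newtheorem{lem}[theor]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{hp}{Assumption}

\title{\bf A short proof of uniform size control\\ for the HICM test in linear IV models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{AL26}: their HICM test controls size uniformly, whatever the strength of identification. An auxiliary Gaussian vector turns the Laplace transform of the statistic into the characteristic function of a scalar sum. A Taylor expansion and one maximal inequality, which we prove, then take the place of uniform weak convergence theory. The argument needs no condition on the first stage and no compact parameter space. It also shows that the null rejection probability converges to the nominal level, even conditionally on the instruments. We use the entropy condition on which the original proof relies, and we show by an example that the theorem fails if this condition is taken literally as printed.
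\end{abstract}

\noindent{\it Keywords:} Weak Identification, Uniform Validity, Quadratic Forms.

\section{Introduction}

The model of interest is the linear instrumental variable regression
\begin{equation}
y_j = Y_{2j}'\beta + u_j, \qquad \E(u_j|Z_j)=0, \qquad j=1,\ldots,n,
\label{eq:model}
\end{equation}
with endogenous regressors $Y_{2j}$ and instruments $Z_j$. Conventional tests on $\beta$ can over-reject when instruments are weak, see \citet{SS97}. The tests of \citet{AR49}, \citet{SW00}, and \citet{Mor03} keep their level, but their power depends on how well a finite list of instruments captures the first stage. \citet{AL23} avoid choosing such a list by using the Integrated Conditional Moment (ICM) statistic of \citet{Bie82}.

\citet{AL26}, hereafter AL, divide each residual by an estimate of its conditional standard deviation. The resulting statistic, called HICM, can be compared with a single critical value for all values of $\beta$. Their main result, Theorem 3.1, is that the test controls size uniformly. Their proof is the only one we know of. It establishes weak convergence, uniform in the distribution of the data, of empirical processes indexed by a frequency and a variance function. This calls on uniform Donsker and equicontinuity theorems and on preservation results for entropy. The proof then shows tightness, truncates the statistic, studies the continuity of its quantiles, and ends by contradiction. \citet{AM16} take a related route for conditional tests.

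Our proof works with real random variables and does not construct a limiting process. We write the Laplace transform of HICM as the characteristic function of a randomly weighted sum of standardized residuals. One maximal inequality removes the estimated variance from this sum. What remains has conditionally independent terms, so a second-order expansion compares it with its Gaussian analog. Weierstrass' approximation theorem leads from Laplace transforms to rejection probabilities. No central limit theorem or Donsker theorem is invoked.

The ingredients are classical. Linearizing a quadratic form by a Gaussian integral is known as the Hubbard--Stratonovich transformation, see \citet{Hub59}. \citet{Roy07} uses it to compute Laplace transforms of quadratic forms, and \citet{Spo23} to obtain deviation bounds. \citet{Esc24} builds ICM-type statistics by averaging over a Gaussian process. The comparison of characteristic functions is Lyapunov's. The maximal inequality is a version of those of \citet{Dud67} and \citet{Pol90}, and the use of such bounds for estimated nuisance functions is reviewed by \citet{And94}. Other approaches to quadratic statistics include the invariance principles of \citet{Rot79} and \citet{XZW14}, and the Hilbert space method of \citet{FR22}, who also reduce a kernel test to linear statistics. Our contribution is to notice that a single linearization deals with both the estimated variance and the uniform Gaussian approximation.

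Section \ref{sec:frame} recalls the test and introduces the linearization. Section \ref{sec:asy} states the theorem and discusses its assumptions, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{sec:proofs}.

\section{Framework}\label{sec:frame}

\subsection{The HICM test}

Let $Y_j=(y_j,Y_{2j}')'$, $\Omega(z)=\Var(Y_j|Z_j=z)$, and $Z=(Z_1,\ldots,Z_n)$. Let $\widehat\Omega(\cdot)$ be an estimator of $\Omega(\cdot)$, which may use the whole sample. To test $\beta=\beta_0$, set $b_0=(1,-\beta_0')'$ and
\[
S_j=\frac{Y_j'b_0}{(b_0'\Omega(Z_j)b_0)^{1/2}},\qquad
\widehat S_j=\frac{Y_j'b_0}{(b_0'\widehat\Omega(Z_j)b_0)^{1/2}} .
\]
The statistic of AL is
\[
\HICM(\beta_0)=\widehat S'W\widehat S,\qquad W_{jm}=n^{-1}w(Z_j-Z_m),\qquad w(z)=\int \exp(is'z)\,d\mu(s),
\]
for a finite symmetric measure $\mu$. For $\alpha\in(0,1)$, the test rejects when $\HICM(\beta_0)>c_{1-\alpha}(Z)$. The critical value is the $1-\alpha$ quantile of $G'WG$ given $Z$, where $G\sim N(0,I_n)$ is independent of the data. Rescaling $\mu$ does not change the test, so we take it to be a probability measure. Then $W_{jj}=1/n$, and $W$ is positive semi-definite because
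\begin{equation}
x'Wx=\int\Big|n^{-1/2}\sum_{j=1}^n x_j\exp(is'Z_j)\Big|^2d\mu(s).
\label{eq:psd}
\end{equation}

\subsection{Gaussian linearization}

Given the data and $G$, draw $\xi\sim N(0,nW)$. Each $\xi_j$ is standard normal. For fixed $x\in\mathbb{R}^n$, the sum
\[
L(x)=n^{-1/2}\sum_{j=1}^n\xi_jx_j
\]
is conditionally $N(0,x'Wx)$. Hence, for any vector $x$ that is a function of the data and $G$,
\begin{equation}
\E\big[\exp(-t^2\,x'Wx/2)\,\big|\,Z\big]=\E\big[\exp(itL(x))\,\big|\,Z\big],\qquad t\in\mathbb{R}.
\label{eq:key}
\end{equation}
We can therefore compare $\widehat S'W\widehat S$ with $G'WG$ by comparing the scalar sums $L(\widehat S)$ and $L(G)$.

\section{Asymptotics}\label{sec:asy}

\subsection{Uniform asymptotic validity}

Let $\cP$ be the class of possible distributions of the data, and $\cP_{\beta_0}$ the subclass in which (\ref{eq:model}) holds with $\beta=\beta_0$. The constants and the class $\cO$ below depend neither on $n$ nor on $P\in\cP$.

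\begin{hp}\label{ass:data}
For each $n$, the observations $(Y_j,Z_j)$ are independent and the $Z_j$ have a common distribution $P_Z$. For some positive $R$, $\delta$, and $M$, $\|Z_j\|\le R$ and $\E(\|Y_j\|^{2+\delta}|Z_j)\le M$.
\end{hp}

This follows from Assumption A of AL, who also keep $P_Z$ fixed and $\beta_0$ in a compact set.

For a class of functions $\cF$, let $N(\varepsilon,\cF,L^2(Q))$ be the smallest number of balls of radius $\varepsilon$ in $L^2(Q)$ that cover $\cF$. Define
\[
N_{\cF}(\varepsilon)=\sup_Q N(\varepsilon,\cF,L^2(Q)),\qquad
J_{\cF}(\rho)=\int_0^\rho\sqrt{\log (2N_{\cF}(\varepsilon))}\,d\varepsilon,
\]
where $Q$ ranges over finitely supported probability measures.

\begin{hp}\label{ass:var}
(i) $\Omega(\cdot)$ belongs to a class $\cO$ of symmetric matrix functions with all eigenvalues in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$, and $J_{\cO}(1)<\infty$.

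(ii) $\inf_{P\in\cP}\Pr[\widehat\Omega(\cdot)\in\cO]\to1$.

(iii) $\sup_{P\in\cP}\Pr[\int\|\widehat\Omega-\Omega\|^2dP_Z>\varepsilon]\to0$ for all $\varepsilon>0$.
\end{hp}

These are parts (ii) to (iv) of their Assumption C, in the form in which their proof uses them. The last two are understood uniformly in $P$, so we write an infimum where their C-(iii) prints a supremum. The integral $J_{\cO}(1)$ is finite whenever $\log N_{\cO}(\varepsilon)\le K\varepsilon^{-V}$ with $V<2$. We return to this condition in Section \ref{sec:entropy}.

\begin{hp}\label{ass:w}
The support of $\mu$ contains the origin.
\end{hp}

This is all we keep of their Assumption D. We use neither their Assumption B on the first stage nor their Assumption C-(i).

\begin{theor}\label{th:level}
Under Assumptions \ref{ass:data}, \ref{ass:var}, and \ref{ass:w},
\[
\lim_{n\to\infty}\sup_{\beta_0}\sup_{P\in\cP_{\beta_0}}
\E\Big|\Pr\big[\HICM(\beta_0)>c_{1-\alpha}(Z)\,\big|\,Z\big]-\alpha\Big|=0 .
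\]
In particular,
\[
\limsup_{n\to\infty}\sup_{\beta_0}\sup_{P\in\cP_{\beta_0}}\Pr\big[\HICM(\beta_0)>c_{1-\alpha}(Z)\big]\le\alpha .
\]
\end{theor}

The second statement is Theorem 3.1 of AL. The first adds that the test is not asymptotically conservative, and that this holds given the instruments.

The subvector and specification statistics of AL minimize $\HICM(\beta)$ over some or all of the components of $\beta$. Under the null hypothesis they are at most $\HICM(\beta_0)$, which gives their Corollary 3.1.

\begin{corollary}
Under Assumptions \ref{ass:data}, \ref{ass:var}, and \ref{ass:w}, the subvector and specification tests with critical value $c_{1-\alpha}(Z)$ have asymptotic level at most $\alpha$, uniformly in $\beta_0$ and $P\in\cP_{\beta_0}$.
\end{corollary}

\subsection{The entropy condition}\label{sec:entropy}

The proof of AL, in their Section A.1.1, takes from Assumption C that the variance functions form a class with bounded uniform entropy integral. This is the condition $J_{\cO}(1)<\infty$. The printed assumption says less, in two respects. The bound $K\varepsilon^{-V}$ is imposed only in $L^2(P)$ for $P\in\cP$, and an $\varepsilon$-ball is defined as one whose squared radius is $\varepsilon$. The next result shows that the theorem is false if either point is taken literally. Our reading is thus not a restriction due to the method of proof.

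\begin{prop}\label{prop:ex}
Under Assumption \ref{ass:w}, there are a distribution $P$ with $\beta=0$ and $\E(Y_{2j}|Z_j)=0$, a class $\cO$, and an estimator $\widehat\Omega(\cdot)$ with the following properties.
\begin{itemize}
\item[(i)] Assumptions \ref{ass:data} and \ref{ass:var} hold for $\cP=\{P\}$, except for $J_{\cO}(1)<\infty$. Moreover, $\sup_z\|\widehat\Omega(z)-\Omega(z)\|\to0$.
\item[(ii)] For some $K$ and all $\varepsilon>0$, $N(\varepsilon,\cO,L^2(P_Z))=1$ and $\log N_{\cO}(\sqrt\varepsilon)\le K\varepsilon^{-7/4}$.
\item[(iii)] $\Pr[\HICM(0)>c_{1-\alpha}(Z)]\to1$.
\end{itemize}
\end{prop}

The issue does not arise for H\"older balls on a cube in $\mathbb{R}^k$ with smoothness above $k/2$, which satisfy the bound $K\varepsilon^{-V}$, $V<2$, in the supremum norm.

\section{Concluding remarks}\label{sec:concl}

Uniform validity of the HICM test follows from a computation on one scalar sum. The proof uses three properties of $W$: it is a positive semi-definite function of the instruments, its diagonal elements equal $1/n$, and its largest eigenvalue is bounded away from zero. It therefore applies to any other weighting matrix with these properties. We have not revisited the results of AL on power.

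\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:level}}

We first prove a maximal inequality and a bound on the distribution of $G'WG$. The main proof then removes the estimated variance, compares Laplace transforms, and passes to rejection probabilities.

\subsubsection{Notations and preliminary results}

Let $p=\min(2+\delta,3)$ and define $q$ by $1/p+1/q=1/2$. For $x\in\mathbb{R}^n$, write $|x|_r=(n^{-1}\sum_j|x_j|^r)^{1/r}$. Inside these norms, a function $f$ stands for the vector of the $f(Z_j)$, and products are taken componentwise.\footnote{Measurability requires no extra condition. It is implicit in Assumption \ref{ass:var} that $\widehat\Omega(z)$ is a Borel function of $z$ and the sample, and that $\{\widehat\Omega\in\cO\}$ is an event. For given $n$ and $P$, we may reduce $\cO$ to $\Omega$ and the values that $\widehat\Omega$ takes in $\cO$. Suprema over such a Borel-indexed family are universally measurable.}

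\begin{lem}\label{lem:max}
Let $(X_j,Z_j)$, $j=1,\ldots,n$, be independent, with $X_j$ real and $\E|X_j|^p<\infty$. For any uniformly bounded class $\cF$ of real functions with $J_{\cF}(1)<\infty$,
\[
\E\sup_{f\in\cF}\Big|n^{-1/2}\sum_{j=1}^n\big\{X_jf(Z_j)-\E X_jf(Z_j)\big\}\Big|
\le 24\,\E\big[\,|X|_p\,J_{\cF}(\rho)\big],\qquad \rho=\sup_{f\in\cF}|f|_q .
\]
\end{lem}

\begin{proof}
Let $\zeta_j$ be independent random signs and $U(f)=n^{-1/2}\sum_j\zeta_jX_jf(Z_j)$. Replace each expectation in the sum by an independent copy of $X_jf(Z_j)$. By Jensen's inequality and the symmetry of the differences, the left side is at most $2\,\E\sup_f|U(f)|$.

Now condition on $(X,Z)$. We may assume $X\neq0$ and $\rho>0$. The seminorm $\|f\|_X=|Xf|_2/|X|_p$ is at most $|f|_q$, by H\"older's inequality. Since $|X|_2\le|X|_p$, it is also at most the norm of $L^2(Q)$, where $Q$ gives $Z_j$ a weight proportional to $X_j^2$. With $r_l=2^{-l}\rho$, we can thus choose approximations $\pi_lf$ such that $\|f-\pi_lf\|_X\le r_l$, $\pi_0f=0$, and $\pi_lf$ takes at most $N_{\cF}(r_l)$ values as $f$ varies. Then
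\[
U(f)=\sum_{l\ge1}U(\pi_lf-\pi_{l-1}f).
\]
The $l$-th term equals $\zeta'a$ for one of at most $N_{\cF}(r_l)^2$ vectors $a$, each of Euclidean norm at most $3r_l|X|_p$. For $m$ vectors of norm at most $v$, the bound $\E e^{t\zeta'a}\le e^{t^2v^2/2}$ and Jensen's inequality give $\E\max_a|\zeta'a|\le v\sqrt{2\log(2m)}$. Hence
\[
\E\Big[\sup_f|U(f)|\,\Big|\,X,Z\Big]\le 6\,|X|_p\sum_{l\ge1}r_l\sqrt{\log(2N_{\cF}(r_l))}\le12\,|X|_p\,J_{\cF}(\rho).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cv}
Let $\kappa=\mu(\|s\|\le1/R)/4>0$. Given $Z$, the probability that $G'WG$ falls in an interval of length $h$ is at most $\sqrt{h/\kappa}$. Moreover, $\Pr[G'WG>c_{1-\alpha}(Z)|Z]=\alpha$ and $0\le c_{1-\alpha}(Z)\le1/\alpha$.
\end{lem}

\begin{proof}
If $\|s\|\le1/R$, then $\cos(s'Z_j)\ge1/2$ for all $j$. Taking $x=n^{-1/2}(1,\ldots,1)'$ in (\ref{eq:psd}) shows that the largest eigenvalue $\lambda$ of $W$ is at least $\kappa$. By diagonalization, $G'WG$ is the sum of $\lambda g^2$, with $g$ standard normal, and an independent term. Given that term, the event confines $|g|$, whose density is below one, to an interval of length at most $\sqrt{h/\lambda}$. In particular $G'WG$ has no atoms, which gives the equality. The bound on $c_{1-\alpha}(Z)$ is Markov's inequality, since $\E(G'WG|Z)=\operatorname{tr}W=1$.
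\end{proof}

\subsubsection{Main proof}

It is enough to prove convergence along an arbitrary sequence $\beta_{0,n}$, $P_n\in\cP_{\beta_{0,n}}$, whose index we drop. The letter $C$ denotes constants that depend only on the quantities fixed in the assumptions. By Assumption \ref{ass:var}-(ii), we may set $\widehat\Omega=\Omega$ on the event $\widehat\Omega\notin\cO$. Given $(Z,\xi)$, the $S_j$ are independent with mean zero and variance one. Their conditional absolute moments of order $p$ are at most $C$, because $|S_j|\le\underline\lambda^{-1/2}\|Y_j\|$.

\medskip\noindent{\it Step 1: $L(\widehat S)-L(S)=o_p(1)$.}
Let $b=b_0/\|b_0\|$, and let $\cF$ be the class of functions
\[
f_A(z)=\big(b'\Omega(z)b\,/\,b'A(z)b\big)^{1/2}-1,\qquad A\in\cO .
\]
Then $\widehat S_j-S_j=S_j\widehat f(Z_j)$ with $\widehat f=f_{\widehat\Omega}$. The eigenvalue bounds give $|f_A|\le C$ and $|f_A-f_B|\le C\|A-B\|$ pointwise. The centers of a cover can be moved into $\cO$ by doubling the radius. It follows that $\cF$, its subclasses, and $\{|f|^q:f\in\cF\}$ all have entropy integrals at most $CJ_{\cO}(\cdot)$.

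Apply Lemma \ref{lem:max} to the last class, with $X_j=1$. Since $f_\Omega=0$ and $q>2$, Assumption \ref{ass:var}-(iii) yields
\[
|\widehat f|_q^q=\int|\widehat f|^q\,dP_Z+O_p(n^{-1/2})
\le C\int\|\widehat\Omega-\Omega\|^2dP_Z+O_p(n^{-1/2})=o_p(1).
\]
Apply the lemma again, now given $(Z,\xi)$, to the class $\{f\in\cF:|f|_q\le\eta\}$ and the centered variables $X_j=\xi_jS_j$. As $\E|X|_p^p\le C$, Markov's inequality gives, for all $\varepsilon,\eta>0$,
\[
\Pr\big[|L(\widehat S)-L(S)|>\varepsilon\big]\le\Pr\big[|\widehat f|_q>\eta\big]+CJ_{\cO}(\eta)/\varepsilon .
\]
Let $n\to\infty$ and then $\eta\to0$.

\medskip\noindent{\it Step 2: Laplace transforms.}
For real $x$, $|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)\le|x|^p$. Given $(Z,\xi)$, the characteristic functions of $L(S)$ and $L(G)$ are products of $n$ factors of modulus at most one. Since $S_j$ and $G_j$ have the same first two moments,
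\[
\Big|\E\big[e^{itL(S)}-e^{itL(G)}\,\big|\,Z,\xi\big]\Big|\le C\sum_{j=1}^n\big|t\xi_j/\sqrt n\big|^p .
\]
For a bounded function $\varphi$, let
\[
D(\varphi)=\E\big[\varphi(\widehat S'W\widehat S)-\varphi(G'WG)\,\big|\,Z\big].
\]
If $\varphi(x)=e^{-t^2x/2}$, then (\ref{eq:key}), the previous bound, and Step 1 give
\[
\E|D(\varphi)|\le\E\big|e^{itL(\widehat S)}-e^{itL(S)}\big|+C|t|^pn^{1-p/2}\to0 .
\]
By linearity, $\E|D(\varphi)|\to0$ for every polynomial in $e^{-x}$. By Weierstrass' theorem on $[0,1]$, the same is true for every continuous $\varphi$ on $[0,\infty)$ with a finite limit at infinity.

\medskip\noindent{\it Step 3: rejection probabilities.}
Fix $h>0$. Let $\varphi_l(x)$ equal zero for $x\le(l-1)h$, equal one for $x\ge lh$, and be linear in between. Write $c=c_{1-\alpha}(Z)$ and $m=\lfloor c/h\rfloor$. Both depend on $Z$ only, and
\[
\ind(x>c+2h)\le\varphi_{m+2}(x)\le\ind(x>c)\le\varphi_m(x)\le\ind(x>c-2h).
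\]
Use the two inner inequalities at $x=\widehat S'W\widehat S$ and the two outer ones at $x=G'WG$. By Lemma \ref{lem:cv},
\[
\Big|\Pr\big[\HICM(\beta_0)>c\,\big|\,Z\big]-\alpha\Big|\le\sqrt{2h/\kappa}+\sum_{0\le l\le2+1/(\alpha h)}|D(\varphi_l)| .
\]
The sum has a fixed number of terms, so its expectation tends to zero by Step 2. Letting $h\to0$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

Since $w$ is continuous and $w(0)=1$, we can take the $Z_j$ uniform on a ball so small that $w(Z_j-Z_m)\ge1/2$ always. Let $Y_j\sim N(0,I_2)$ be independent of $Z_j$. For $m\ge8$, let $\cF_m$ consist of the functions with values in $\{0,\pm m^{-1/3}\}$ that are nonzero at no more than $m$ points. Set
\[
\cF=\bigcup_{m\ge8}\cF_m,\qquad \cO=\big\{(1+f)^{-2}I_2:f\in\cF\big\}.
\]
For $n\ge8$, let $\widehat\Omega=(1+\widehat f)^{-2}I_2$, where $\widehat f(Z_j)=n^{-1/3}\operatorname{sign}(y_j)$ and $\widehat f=0$ elsewhere.

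(i) Every $f\in\cF$ satisfies $|f|\le1/2$, and every member of $\cO$ equals $\Omega=I_2$ almost everywhere. The claims follow, since $\widehat f\in\cF_n$.

(ii) The first claim follows from the same remark. For the second, fix $Q$ and $r<1/2$. If $m\ge r^{-3}$, every $f\in\cF_m$ is within $r$ of zero. If $m<r^{-3}$, setting $f$ to zero at all points of mass below $r^5$ moves it by at most $r$ in $L^2(Q)$. At most $r^{-5}$ points remain, so
\[
N_{\cF}(r)\le r^{-3}(1+2r^{-5})^{r^{-3}} .
\]
For $r\ge1/2$, one ball suffices. Thus $\log N_{\cF}(r)\le Cr^{-7/2}$ for all $r>0$. The map $f\mapsto(1+f)^{-2}$ is Lipschitz on $[-1/2,1/2]$, so a bound of the same form holds for $\cO$. Take $r=\sqrt\varepsilon$.

(iii) Here $\widehat S=y+x$ with $x_j=n^{-1/3}|y_j|$. We have $\E(y'Wy)=1$, while
\[
x'Wx\ge\frac{n^{1/3}}{2}\Big(n^{-1}\sum_{j=1}^n|y_j|\Big)^2\to\infty
\]
in probability. Hence $\HICM(0)^{1/2}\ge(x'Wx)^{1/2}-(y'Wy)^{1/2}$ diverges in probability, whereas $c_{1-\alpha}(Z)\le1/\alpha$ by Lemma \ref{lem:cv}. \qed

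\end{document}
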